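\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Remark,style=remark]{remark}

\title{Random signs are hard to align:\\
a short proof of exponential decay under the AND-mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AND-mask keeps a gradient component only when enough environments agree on its sign.
\citet{ilc} showed that it damps pure Gaussian noise exponentially fast in the number of environments.
We give a self-contained proof of a few lines: the event of agreement is dominated by a product with one factor per environment, and weighting by this product leaves the second moment of every entry unchanged.
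The proof uses no conditioning, binomial coefficients or asymptotic expansion, and quotes no concentration inequality.
The resulting bound holds for every number of environments, and a separate lower bound shows that its exponential rate is optimal.
\end{abstract}

\section{Introduction}

Picture one weight of a network, and $d$ environments whose gradients for that weight are pure noise: independent standard Gaussians $X_1,\dots,X_d$.
Their average has mean square $1/d$.
Suppose we follow it only when all $d$ signs coincide.
This rule is easy to analyse, because a logical AND is a product: almost surely,
\begin{equation}\label{eq:and}
  \one[\text{all $X_e$ are positive}]=2^{-d}\prod_{e=1}^d(1+\sign X_e),
\end{equation}
and independent factors can be integrated one at a time.
Now allow some environments to dissent.
The rule accepts many sign patterns, each giving its own conditional law for the $X_e$, and the product seems to be lost.
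\textit{Do we have to sum over these patterns?}

We do not.
It is enough to shrink the signs in \eqref{eq:and} by a factor $\tau$, and the right $\tau$ is the agreement threshold of the algorithm itself.
This gives a short proof of the main theorem on the \textit{AND-mask} in \citet{ilc}, their Proposition~2: on $n$ parameters, random gradients have expected squared norm $\mathcal O(n/d)$ after averaging, but $\mathcal O(n/c^d)$, with $c\in(1,2]$, after masking.\footnote{That paper labels its results as propositions. Of the two in its main text, this is the one that depends on the AND rule; the other is a descent estimate valid for any binary mask. A third, in its appendix, concerns quadratic landscapes and does not involve the mask. We do not revisit those two.}
The softened product is a classical tool for bounding tail probabilities (Section~\ref{sec:related}).
Our contribution is to notice that it controls the size of the surviving gradient in the same step.

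\begin{tcolorbox}[colback=gray!8,colframe=gray!8,arc=0pt]
\textbf{An example.}
Ask that $80$ of $100$ environments agree, so that $\tau=0.6$.
Start with one coin; multiply your holdings by $1.6$ for each positive $X_e$ and by $0.4$ for each negative one.
The game is fair, and it ignores the magnitudes $|X_e|$.
Yet $80$ positive signs pay $1.6^{80}\,0.4^{20}>2\cdot10^8$ coins.
Such outcomes can therefore carry only a tiny share of $\E X_e^2$.
For $n=3000$ parameters, the resulting bound on the expected squared norm is below $3\cdot10^{-5}$, against $30$ without the mask.
\end{tcolorbox}

\section{Random signs are hard to align}
\label{sec:theory}

We work in the setting of \citet{ilc}.
At a fixed parameter $\theta\in\R^n$, which we omit from the notation, the gradients $\nabla\Ls_1,\dots,\nabla\Ls_d$ are independent $\mathcal N(0,I_n)$ vectors, and $\nabla\Ls=\frac1d\sum_e\nabla\Ls_e$.

\paragraph{The mask and its threshold.}
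Let $t\in(d/2,d]$, not necessarily an integer.
The mask $m_t\in\{0,1\}^n$ has $[m_t]_j=1$ exactly when at least $t$ of the entries $[\nabla\Ls_e]_j$ are positive or at least $t$ are negative.
The masked gradient is the entrywise product $m_t\odot\nabla\Ls$.
With the convention $0^0=1$, put
\begin{equation}\label{eq:c}
  r=\frac td,\qquad \tau=2r-1,\qquad c=2r^r(1-r)^{1-r},
  \qquad\text{so that}\qquad c^d=(1+\tau)^t(1-\tau)^{d-t}.
\end{equation}

\subsection{Partial agreement as a product}

Our first statement is Proposition~2 of \citet{ilc}, with all constants explicit.

\begin{restatable}{proposition}{upperbound}\label{prop:upper}
For all $n,d\ge1$ and $t\in(d/2,d]$, the number $c$ in \eqref{eq:c}, which depends only on $t/d$, lies in $(1,2]$, and
\[
  \E\|\nabla\Ls\|^2=\frac nd,
  \qquad
  \E\|m_t\odot\nabla\Ls\|^2\le\frac{2n}{c^d}.
\]
\end{restatable}

Appendix~\ref{app:upper} contains the complete proof.
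Intuitively, the product $\prod_e(1+\tau\sign X_e)$ rewards a positive consensus with a factor of at least $c^d$, but it only moves probability from $-x$ to $x$, and a square cannot tell these apart.

\paragraph{What is no longer needed?}
The original argument \citep[Appendix~A.4]{ilc} has five stages:
\textit{(i)} it conditions on the number of positive entries;
\textit{(ii)} it compares each conditional second moment with the one under unanimity, to deal with the dependence created by conditioning;
\textit{(iii)} it bounds the latter through half-normal moments;
\textit{(iv)} it bounds a binomial tail using its largest term;
\textit{(v)} it quotes an asymptotic expansion for that term and discards polynomial factors.
All five are replaced by one pointwise inequality and one expectation.
The base $c$ is the one that their calculation produces.\footnote{In their notation it is $2/q$, where $q=r^{-r}(1-r)^{-(1-r)}$. The expression $2-q$ at the end of the proof in the arXiv text should be read as $2/q$.}

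\subsection{Can the decay be faster?}

A shorter argument might be suspected of giving away part of the exponent.
The next statement, which plays no role in the proof of Proposition~\ref{prop:upper}, rules this out.

\begin{restatable}{proposition}{lowerbound}\label{prop:lower}
For all $n,d\ge1$ and every integer $t\in(d/2,d]$,
\[
  \E\|m_t\odot\nabla\Ls\|^2\ge\frac{2\tau^2}{\pi(d+1)}\cdot\frac{2n}{c^d}.
\]
\end{restatable}

See Appendix~\ref{app:lower} for the proof.
As $d$ grows with $t/d$ fixed, the two bounds differ by a factor $\mathcal O(d)$, so no larger base is possible.

\paragraph{How the base depends on the threshold.}
A fixed ratio $t/d$ is also the regime of the original proof, and the dependence of $c$ on this ratio cannot be removed.
Indeed, take $d$ even and $t=d/2+1$.
Then $\tau=2/d$, and $1+x\le\exp(x)$ gives $c^d\le\exp(d\tau^2)\le\exp(2)$.
By Proposition~\ref{prop:lower}, the expected squared norm is $\Omega(n/d^3)$, so no single base greater than $1$ works for all thresholds.

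\section{Related Work}
\label{sec:related}

\textit{The AND-mask.}
The algorithm, the noise model and the exponential decay are due to \citet{ilc}; theirs is the only earlier proof of this statement that we know of.
We keep their reduction to one coordinate and one sign.
For unanimous agreement, \citet{sand} observe that only two of the $2^d$ orthants survive.
\citet{gma} and \citet{wang} study sign-agreement masks in federated learning, with guarantees on mask stability and on backdoor attacks, respectively.

\noindent\textit{Products and tail bounds.}
Dominating an indicator by a product of independent factors is the exponential moment method, usually attributed to Bernstein and to \citet{chernoff}.
Our product is the likelihood ratio between coins of bias $r$ and fair coins.
This ratio, and its lower bound on the tail event, appear in the proof of Chernoff's bound in \citet[Section~3.4]{mulzer}, who credits discussions with Devroye, Lugosi and Morin and points to \citet{chen}.
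We borrow that device and integrate it against $X_e^2$ in place of $1$.

\noindent\textit{Quoting concentration.}
Analyses of majority voting often invoke Hoeffding's inequality, as in \citet{safaryan}.
One could also quote a tail bound here.
Combining Chernoff's bound with Cauchy--Schwarz and a Gaussian fourth moment gives only the base $\sqrt c$.
Combining it with convexity and the independence of signs and magnitudes recovers Proposition~\ref{prop:upper}, and amounts to our argument in two stages.
Both routes leave the exponential decay to the quoted result.
The proof below includes that work, and adds only convexity and one symmetry identity to the proof of the tail bound alone.

\section{Conclusions}

An AND that tolerates dissent is still bounded by a product.
This observation proves, at the optimal exponential rate, that the AND-mask suppresses random gradients.
It also isolates what the result relies on: independence between environments, symmetry of the noise, and finite variance.
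Like the original statement, it describes one step at a fixed parameter, and says nothing about dependence that may build up during training.

\appendix
\section{Appendix to Section~\ref{sec:theory}}

For a fixed coordinate $j$, write $X_e=[\nabla\Ls_e]_j$ and $\bar X=\frac1d\sum_eX_e=[\nabla\Ls]_j$.
The $X_e$ are independent standard Gaussians.

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

\upperbound*

\begin{proof}
Let $A$ be the event that at least $t$ of the $X_e$ are positive, and let
\[
  W=\prod_{e=1}^d(1+\tau\sign X_e)\ \ge0 .
\]
On $A$, at least $t$ factors equal $1+\tau$ and none is below $1-\tau$, so $W\ge(1+\tau)^t(1-\tau)^{d-t}=c^d$.
By symmetry, $\E[\sign X_e]=\E[X_e^2\sign X_e]=0$, so independence gives $\E[WX_e^2]=\E X_e^2=1$ for every $e$.
Since $\bar X^2\le\frac1d\sum_eX_e^2$,
\begin{equation}\label{eq:main}
  \E[\one_A\bar X^2]\ \le\ \frac1{c^d}\cdot\frac1d\sum_{e=1}^d\E[WX_e^2]\ =\ \frac1{c^d}.
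\end{equation}
The event that at least $t$ entries are negative contributes the same amount, and summing over the $n$ coordinates gives $2n/c^d$.
Without the mask, each coordinate contributes $\operatorname{Var}\bar X=1/d$.

Finally, $c=2r^r(1-r)^{1-r}\le2$, with equality at $r=1$.
For $\frac12<r<1$, the weighted AM--GM inequality for two distinct numbers gives
$\frac1c=\bigl(\frac1{2r}\bigr)^r\bigl(\frac1{2(1-r)}\bigr)^{1-r}<\frac12+\frac12=1$.
\end{proof}

\begin{remark}[Beyond Gaussian noise]
Suppose only that the vectors $\nabla\Ls_e$ are independent, and that each entry is symmetric about $0$ with finite variance.
Keeping $\E X_e^2$ in place of $1$ in \eqref{eq:main} gives
\[
  \E\|m_t\odot\nabla\Ls\|^2\le\frac2{c^d}\cdot\frac1d\sum_{e=1}^d\E\|\nabla\Ls_e\|^2 .
\]
Environments may thus have different laws, and coordinates within an environment may be dependent.
For Gaussians with covariance $\sigma^2I_n$, as in the appendix of \citet{ilc}, the bound is $2n\sigma^2/c^d$.
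\end{remark}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\lowerbound*

\begin{proof}
Let $B$ be the event that exactly $t$ of the $X_e$ are positive.
The magnitudes $|X_e|$ have mean $\sqrt{2/\pi}$ and are independent of the signs.
Hence $\E[\bar X\mid B]=\tau\sqrt{2/\pi}$, and $\E[\bar X^2\mid B]\ge2\tau^2/\pi$ by Jensen's inequality.

To bound $\Pr(B)$ we use the standard largest-term argument from the method of types.
The $d+1$ numbers $b_k=\binom dk r^k(1-r)^{d-k}$ sum to $1$, and $b_t$ is the largest.
This is clear if $t=d$; otherwise the ratio
\[
  \frac{b_{k+1}}{b_k}=\frac{d-k}{d-t}\cdot\frac{t}{k+1}
\]
is greater than $1$ for $k<t$ and less than $1$ for $t\le k<d$.
Therefore
\[
  \Pr(B)=2^{-d}\binom dt=\frac{b_t}{c^d}\ge\frac1{(d+1)c^d}.
\]
The mask equals $1$ on $B$ and on its mirror image, and these two events are disjoint because $t>d/2$.
Each coordinate thus contributes at least $2\Pr(B)\cdot2\tau^2/\pi$, which proves the claim.
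\end{proof}

\begin{remark}[Unanimous agreement]
For $t=d$, the mask keeps just two orthants, and direct integration gives
$\E\|m_d\odot\nabla\Ls\|^2=\frac{2n}{2^d}\bigl(\frac1d+\frac{d-1}{d}\cdot\frac2\pi\bigr)$.
In this case Proposition~\ref{prop:upper} is within a factor $\pi/2$ of the true value for every $d$, with equality at $d=1$.
\end{remark}

\end{document}
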